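# A short proof of the characterization of margin-based voting rules on linear profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A voting rule is *margin-based* if its outcome is determined by the head-to-head margins between candidates. Ding, Holliday, and Pacuit proved that a rule defined on all profiles of linear orders, with a variable electorate, is margin-based exactly when it satisfies Preferential Equality and Neutral Reversal. Their proof reduces every profile to a normal form. We give a short, self-contained proof that needs no normal form. After padding two profiles with equal margins so that they have the same voters, we pass from one to the other by swaps of adjacent candidates. These swaps come in opposite pairs, and one auxiliary voter can offset both swaps in a pair and finish with her original ballot. The same argument proves their characterization by Preferential Equality and Block Invariance for homogeneous rules on this domain.

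## 1 Introduction

The margin of a candidate $x$ over a candidate $y$ is the number of voters who prefer $x$ to $y$ minus the number who prefer $y$ to $x$. Borda, Minimax, and Ranked Pairs can be computed from the margins alone, whereas Plurality and Instant Runoff Voting cannot. Ding, Holliday, and Pacuit (2025), henceforth DHP, found two axioms that separate rules of the first kind from rules of the second.

We work in their setting for linear ballots. Let $\mathcal V$ and $\mathcal X$ be infinite sets of potential voters and candidates. A *linear profile* $\mathbf P$, or simply a *profile*, consists of a nonempty finite set $V(\mathbf P)\subseteq\mathcal V$, a finite set $X(\mathbf P)\subseteq\mathcal X$ with at least two elements, and a linear order of $X(\mathbf P)$ for each voter in $V(\mathbf P)$. Its margin function $\mathcal M_{\mathbf P}:X(\mathbf P)^2\to\mathbb Z$ is given by

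$$
\mathcal M_{\mathbf P}(x,y)=|\{i\in V(\mathbf P): i\text{ ranks }x\text{ above }y\}|-|\{i\in V(\mathbf P): i\text{ ranks }y\text{ above }x\}|.
$$

Throughout, a *voting rule* is a function $F$ from the set of all linear profiles to an arbitrary set. No symmetry among voters or candidates is assumed.

**Definition 1.1.** We call $F$ *margin-based* if $\mathcal M_{\mathbf P}=\mathcal M_{\mathbf Q}$ always implies $F(\mathbf P)=F(\mathbf Q)$.

The first axiom, DHP's Preferential Equality, says that when two voters can make the same swap of adjacent candidates, it does not matter which of them makes it. The second, Saari's (2003) Neutral Reversal, says that two exactly opposite ballots cancel. DHP's main result, their Theorem 2.9, is that the two axioms together are equivalent to being margin-based.

The only earlier proof we know is the original one (DHP, §2.3). It converts each profile into a canonical profile, built by the method of McGarvey (1953) and Debord (1987). Since the rule is not assumed anonymous, the canonical profile must be unique down to the names of its voters. This calls for indexed queues of new voters, a lemma identifying the canonical profile by four conditions, and a phase that removes redundant voters. Zero margins and odd electorates are then treated as special cases.

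We keep DHP's basic device, which is to add two opposite ballots and use one of them to offset a swap made elsewhere. What we change is that each such ballot is used *twice*, in opposite directions. It then returns to its initial state and can be deleted along with its partner. As nothing is left over, we need no canonical profile, queues, uniqueness lemma, or special cases. The general idea of borrowing extra counts so that simple moves become available is also familiar from the study of contingency tables (see Sturmfels 1996, Ch. 12; Rapallo and Yoshida 2009), though we use no result from that literature.

Sections 2.1 and 2.2 state the axioms, and Section 2.3 proves the characterization. Section 2.4 applies the same proof to Block Invariance. Section 3 discusses the scope of the argument.

## 2 Characterization for linear profiles

### 2.1 Preferential Equality

A voter who ranks $x$ immediately above $y$ makes an *$xy$-swap* by exchanging these two candidates on her ballot. The order of every other pair of candidates is unaffected. Thus, whoever makes it,

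$$
\text{an }xy\text{-swap lowers }\mathcal M(x,y)\text{ by }2,\text{ raises }\mathcal M(y,x)\text{ by }2,\text{ and changes no other margin.}\tag{1}
$$

**Definition 2.1.** A voting rule $F$ satisfies *Preferential Equality* if $F(\mathbf S^i)=F(\mathbf S^j)$ whenever $\mathbf S^i$ and $\mathbf S^j$ arise from the same profile $\mathbf S$ by an $xy$-swap of voter $i$ and an $xy$-swap of voter $j$, respectively.

We will use the axiom in the form that DHP call Preferential Compensation. The observation is part of their Lemma 2.3, and we include its proof.

**Lemma 2.2.** If $F$ satisfies Preferential Equality, then its output is unchanged when one voter $i$ makes an $xy$-swap while another voter $j$ makes a $yx$-swap.

*Proof.* Let $\mathbf S$ be the profile in which only $j$ has made her swap. In $\mathbf S$, both voters rank $x$ immediately above $y$. The initial profile is $\mathbf S^j$, and the final profile is $\mathbf S^i$. ∎

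### 2.2 Neutral Reversal

A *reversal pair* consists of two voters, one submitting a linear order $L$ and the other its reverse $L^{-1}$. Such a pair contributes zero to every margin.

**Definition 2.3.** A voting rule satisfies *Neutral Reversal* if adding a reversal pair of new voters to a profile never changes its output.

### 2.3 Proof of characterization

**Theorem 2.4** (DHP, Theorem 2.9). For a voting rule $F$ on the domain of all linear profiles, the following are equivalent:

1. $F$ is margin-based;
2. $F$ satisfies Preferential Equality and Neutral Reversal.

*Proof.* A margin-based rule satisfies Preferential Equality by (1), and it satisfies Neutral Reversal because reversal pairs do not affect margins. For the converse, assume both axioms and let $\mathcal M_{\mathbf P}=\mathcal M_{\mathbf Q}$. In particular, $\mathbf P$ and $\mathbf Q$ have the same candidates.

*Step 1: Make the electorates equal.* Every voter contributes $\pm1$ to the margin between two distinct candidates, so $|V(\mathbf P)|$ and $|V(\mathbf Q)|$ have the same parity. Choose a finite set of voters $W\supseteq V(\mathbf P)\cup V(\mathbf Q)$ whose size also has this parity. Each profile omits an even number of voters from $W$, so it can be extended to $W$ by adding reversal pairs. This changes neither its margins nor its outcome. Hence we may assume $V(\mathbf P)=V(\mathbf Q)=W$.

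*Step 2: Match the swaps.* Any linear order can be sorted into any other by adjacent swaps. Doing this voter by voter gives a sequence

$$
\mathbf P=\mathbf P_0,\ \mathbf P_1,\ \dots,\ \mathbf P_k=\mathbf Q,
$$

in which $\mathbf P_u$ arises from $\mathbf P_{u-1}$ by a single swap, the *swap at time $u$*. Since the first and last profiles have equal margins, (1) shows that for all distinct $x,y$, there are as many $xy$-swaps as $yx$-swaps. So we can partition the times $1,\dots,k$ into pairs $s<t$ such that if the swap at time $s$ is an $xy$-swap, then the swap at time $t$ is a $yx$-swap.

*Step 3: Offset each pair with one voter.* For each such pair $s<t$, with its candidates $x,y$, take two new voters. The first, the *helper* $h_{s,t}$, has any ballot with $y$ immediately above $x$. The second has the reverse ballot. For $0\le u\le k$, let $\mathbf S_u$ be $\mathbf P_u$ together with all the new voters, except that each helper $h_{s,t}$ with $s\le u<t$ has her two candidates $x,y$ exchanged.

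Each time $u\geq 1$ belongs to exactly one pair $s<t$, and $h_{s,t}$ is the only new voter whose ballot differs between $\mathbf S_{u-1}$ and $\mathbf S_u$. If $u=s$, she makes a $yx$-swap while a voter in $W$ makes an $xy$-swap. If $u=t$, she makes an $xy$-swap while a voter in $W$ makes a $yx$-swap. Either way, Lemma 2.2 gives $F(\mathbf S_{u-1})=F(\mathbf S_u)$.

In $\mathbf S_0$ and $\mathbf S_k$, every helper has her original ballot. These profiles are therefore $\mathbf P$ and $\mathbf Q$ with reversal pairs added, and Neutral Reversal yields

$$
F(\mathbf P)=F(\mathbf S_0)=F(\mathbf S_1)=\dots=F(\mathbf S_k)=F(\mathbf Q).\qquad ∎
$$

The following example shows the helpers at work.

**Example 2.5.** Write ballots from best to worst. Let voters $i,j$ submit $abc,\,bca$ in $\mathbf P$ and $bca,\,abc$ in $\mathbf Q$. Lemma 2.2 cannot be applied to $\mathbf P$ itself, since neither swap available to $i$ (namely $ab$ and $bc$) is opposite to one available to $j$ (namely $bc$ and $ca$).

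We pass from $\mathbf P$ to $\mathbf Q$ by the four swaps below, matching time 1 with time 4 and time 2 with time 3. Ballots that have just changed are in bold.

| profile | swap in $W$ | $i$ | $j$ | $h_{1,4}$ | $h_{2,3}$ |
|---|---|---|---|---|---|
| $\mathbf S_0$ | | abc | bca | cba | cab |
| $\mathbf S_1$ | $ab$ | **bac** | bca | **cab** | cab |
| $\mathbf S_2$ | $ac$ | **bca** | bca | cab | **acb** |
| $\mathbf S_3$ | $ca$ | bca | **bac** | cab | **cab** |
| $\mathbf S_4$ | $ba$ | bca | **abc** | **cba** | cab |

The helpers' partners, not shown, submit $abc$ and $bac$ throughout. Deleting the two reversal pairs from $\mathbf S_0$ leaves $\mathbf P$, and deleting them from $\mathbf S_4$ leaves $\mathbf Q$.

### 2.4 Block Invariance in place of Neutral Reversal

In the proof above, Neutral Reversal served only to equalize the electorates and to supply helpers. A weaker axiom, from Holliday and Pacuit (2025), can also supply helpers. A *block* on $X$ is a set of $|X|!$ voters who between them submit each linear order of $X$ once. It splits into reversal pairs, so it contributes zero to every margin.

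**Definition 2.6.** A voting rule satisfies *Block Invariance* if adding a block of new voters to a profile never changes its output.

DHP (§2.4) observe that a rule satisfying Preferential Equality and Block Invariance may depend on the number of voters modulo $|X|!$, as well as on the margins. Our argument shows that it can depend on nothing else.

**Theorem 2.7.** For a voting rule $F$ on the domain of all linear profiles, the following are equivalent:

1. $F(\mathbf P)=F(\mathbf Q)$ whenever $\mathcal M_{\mathbf P}=\mathcal M_{\mathbf Q}$ and $|V(\mathbf P)|\equiv|V(\mathbf Q)|\pmod{|X(\mathbf P)|!}$;
2. $F$ satisfies Preferential Equality and Block Invariance.

*Proof.* Each of the two axioms compares profiles with equal margins and congruent numbers of voters, so condition 1 implies condition 2.

Conversely, assume the axioms, take $\mathbf P,\mathbf Q$ as in condition 1, and put $N=|X(\mathbf P)|!$. We make two changes to the proof of Theorem 2.4. In Step 1, choose $W$ with $|W|\equiv|V(\mathbf P)|\pmod N$, and extend both profiles to $W$ by adding blocks. In Step 3, accompany each helper by $N-1$ new voters who complete her original ballot to a block, instead of by a single partner. Then $\mathbf S_0$ and $\mathbf S_k$ are $\mathbf P$ and $\mathbf Q$ with blocks added, and the same chain of equalities holds. ∎

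Following Smith (1973), call $F$ *homogeneous* if $F(n\mathbf P)=F(\mathbf P)$ for all $\mathbf P$ and $n\ge2$. Here $n\mathbf P$ is $\mathbf P$ together with $n-1$ copies of it on new voters, named by any fixed convention.

**Corollary 2.8** (DHP, Theorem 2.21). Among homogeneous voting rules on the domain of all linear profiles, the margin-based rules are exactly those satisfying Preferential Equality and Block Invariance.

*Proof.* Margin-based rules satisfy both axioms by Theorem 2.7. Conversely, let $F$ be homogeneous and satisfy both axioms, let $\mathcal M_{\mathbf P}=\mathcal M_{\mathbf Q}$, and put $N=|X(\mathbf P)|!$. The profiles $N\mathbf P$ and $N\mathbf Q$ have equal margins, and their numbers of voters are multiples of $N$. Hence $F(\mathbf P)=F(N\mathbf P)=F(N\mathbf Q)=F(\mathbf Q)$. ∎

## 3 Conclusion

The characterization of margin-based rules on linear profiles rests on one counting fact: along any sequence of adjacent swaps that restores the margins, the swaps occur in opposite pairs. Preferential Equality lets a helper offset such a pair, and Neutral Reversal lets her enter and leave the election.

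DHP obtain their characterization of homogeneous margin-based rules on ballots with ties (their Theorem 3.8) by a short reduction to linear profiles, so the present proof can replace the normal form there as well. Their characterization relative to head-to-head rules (their Theorem 4.4) has a separate proof, which we leave as it is.

DHP also ask for an axiomatization of the head-to-head rules themselves. On linear profiles, these are the rules determined by the margins together with the number of voters. Our argument does not answer that question, because it enlarges the electorate. With a fixed number of anonymous voters, connecting profiles with equal margins is the Markov basis problem for the inversion model. Sturmfels and Welker (2012, Theorem 6.1) show that for six candidates, moves changing only two ballots at a time no longer suffice.
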